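# No-Regret Learning in Merely Coherent Games Is Exponentially Slow under Adversarial Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mere coherence lets no-regret players find an equilibrium quickly when they all move in the same rounds. We ask whether it still does when each player follows its own clock. In our model the players may start at different times, and the time between two moves of a player lies in $[1-\beta,1+\beta]$ and may depend on past play. Let $C\varepsilon\sqrt{\log(1/\varepsilon)}\le\beta\le1/3$, and take any learning rule whose regret is polynomially sublinear with a prefactor polynomial in $1/\varepsilon$. We construct a smooth, convex, merely coherent game with $\mathrm{poly}(1/\varepsilon)$ players, and a schedule with start times at most $\mathrm{poly}(1/\varepsilon)$, for which the Nash gap per player stays at least $\varepsilon$ for time $\exp(\Omega(\beta^2/\varepsilon^2))$ with probability at least $0.9$. The rule may be randomized and may receive full-information feedback. With a common clock, $O(\varepsilon^{-2})$ gradient steps suffice. Conversely, we give a no-regret bandit algorithm that reaches a normalized gap $O(\beta+\varepsilon)$ in polynomial time under every such schedule. The drift that no-regret learning can tolerate is thus determined up to a factor $O(\sqrt{\log(1/\varepsilon)})$.

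## I. INTRODUCTION

Learning in games is meant to describe agents that act independently, such as transmitters choosing power levels or firms setting quantities. Each agent runs an online algorithm that protects it against regret, and one hopes that joint play approaches a Nash equilibrium (NE). Mere coherence, also called variational stability, is one of the weakest conditions known to guarantee this.

Most of these guarantees rely on a shared resource: all players count the same rounds. Huang and Hu [1] proved almost sure convergence of bandit play in merely coherent games by combining optimistic mirror descent with multi-point estimates. They pointed out that synchronization is expensive in large networks and left asynchronous updates open. We show that this difficulty is not specific to their algorithm. In merely coherent games, an arbitrarily small adversarial drift between the clocks, together with staggered starts, slows down every no-regret rule exponentially.

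*Related Work:* Synchronous convergence under variational stability was established in [2]–[4], and bandit convergence in strictly monotone games in [5]. Under the Minty condition, which mere coherence implies, the extra-gradient method finds an $\varepsilon$-critical point in $O(\varepsilon^{-2})$ steps [6]. Anagnostides et al. [7] gave a centralized algorithm that is polynomial in the dimension and $\log(1/\varepsilon)$. The games considered here are therefore computationally easy.

Delayed feedback is studied in [8]–[11], with players who still share a round counter. The closest work is that of Wang et al. [12], who study games under the partial asynchronism of [13]. They prove convergence of first-order and zeroth-order gradient play under a quasidominance condition, and show by example that gradient play can diverge without it. Their example leaves open whether other algorithms succeed. The slow-convergence results [14], [15] likewise concern particular families of algorithms, in synchronous play.

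Exponential lower bounds for all algorithms are known for Brouwer fixed points and general games. They are due to Hirsch, Papadimitriou and Vavasis [16], to Babichenko [17] for randomized algorithms, and to Rubinstein [18] for the Euclidean norm. By [6], such bounds cannot hold for coherent games under synchronous play. Our proof uses the clocks to transfer them to coherent games.

*Contributions:* Theorem 1 gives the lower bound $\exp(\Omega(\beta^2/\varepsilon^2))$ on the first time that play comes near equilibrium, for drift $\beta\ge C\varepsilon\sqrt{\log(1/\varepsilon)}$. It applies to every rule whose total regret in synchronous self-play is polynomially sublinear. This includes the Euclidean algorithm of [1] with polynomial sample sizes. The schedule adapts to past play and staggers the starts by an amount polynomial in $1/\varepsilon$ and the regret constant. The hard game has $O(\varepsilon^{-8})$ players and is even strongly variationally stable.

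Theorem 2 shows that the condition on $\beta$ is nearly sharp. A no-regret algorithm with one cost query per move reaches a normalized gap of order $\beta$ at a polynomial rate, in expectation and on time average.

*Basic Notations:* We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^d$, and $\Pi_S$ for the projection onto $S$. We let $[a]_+=\max\{a,0\}$ and $\operatorname{clip}(a)=\min\{[a]_+,1\}$. The symbol $\operatorname{avg}$ denotes an arithmetic mean.

## II. SETUP AND PRELIMINARIES

### A. Game Formulation

Player $i\in\{1,\dots,N\}$ chooses $x^i\in\mathcal X^i\subset\mathbb R^{n^i}$ and pays $J^i(x^i;x^{-i})$. Let $\mathcal X=\prod_i\mathcal X^i$ have diameter $D$ and dimension $n$. The pseudo-gradient is $F=[F^i]_i$ with $F^i=\nabla_{x^i}J^i$. The game is *convex* if each $J^i$ is convex in $x^i$.

**Assumption 1.** Each $\mathcal X^i$ is compact and convex and contains a ball with center $p^i$ and radius $r_0$. Each $J^i$ is continuously differentiable, with $|J^i|\le M$ and $\|\nabla_xJ^i\|\le M$ on $\mathcal X$. The operator $F$ is $L$-Lipschitz.

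We use two error measures:
$$\operatorname{Gap}(x)=\max_{y\in\mathcal X}\langle F(x),x-y\rangle,\qquad \operatorname{NG}(x)=\sum_i\Big(J^i(x)-\min_{y^i\in\mathcal X^i}J^i(y^i;x^{-i})\Big).$$
A *critical point* (CP) is a zero of $\operatorname{Gap}$, and an NE is a zero of the Nash gap $\operatorname{NG}$. A CP exists by Brouwer's theorem. In convex games the two notions coincide and $\operatorname{NG}\le\operatorname{Gap}$.

**Definition 1.** The game is *merely coherent* if $\langle F(x),x-x_*\rangle\ge0$ for every CP $x_*$ and every $x\in\mathcal X$. For $\mu>0$, it is *$\mu$-strongly variationally stable* if some CP $x_*$ satisfies $\langle F(x),x-x_*\rangle\ge\mu\|x-x_*\|^2$ on $\mathcal X$.

In the second case $x_*$ is the only CP, so the game is merely coherent.

### B. Clocks and Learning Rules

**Definition 2.** A *$(\beta,\Delta)$-schedule* gives each player ticks $t^i_1<t^i_2<\cdots$ with
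$$0\le t^i_1\le\Delta,\qquad 1-\beta\le t^i_{k+1}-t^i_k\le1+\beta .$$
The first ticks are fixed in advance. The time $t^i_{k+1}$ is determined by the play up to and including time $t^i_k$.

At its $k$-th tick, player $i$ chooses $X^i_k$ and keeps this action until its next tick. Before its first tick it sits at a given default action. Let $X(t)$ be the resulting right-continuous profile. After moving, the player receives feedback. *Bandit feedback* is the number $J^i(X(t^i_k))$. *Full feedback* is the function $J^i(\cdot\,;X^{-i}(t^i_k))$.

A *learning rule* specifies, for each player, a measurable map from its feedback history and a random seed to its next action. The seed may be shared and memory is unrestricted. The rule may depend on the player's index, on $N$, on the action sets, and on $L,M,\beta$ and the target accuracy. A player can count its own ticks, but it observes neither $t$ nor $\Delta$.

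In synchronous play, where $t^i_k=k$ for all $i$, the total regret is
$$\operatorname{Reg}_k=\sum_i\max_{y^i\in\mathcal X^i}\sum_{j\le k}\big(J^i(X_j)-J^i(y^i;X^{-i}_j)\big).$$

**Definition 3.** Let $A\ge1$ and $0<\gamma\le1$. A rule is *$(A,\gamma)$-no-regret* on a class of games if, in synchronous play of each game in the class, $\mathbb E[\operatorname{Reg}_k]_+\le ANk^{1-\gamma}$ for all $k\ge1$.

This condition concerns only self-play and only the sum of the regrets. It follows from the usual worst-case bounds for online gradient descent, dual averaging and their adaptive optimistic variants. Appendix F verifies it for the algorithm of [1].

## III. A COHERENT GAME THAT HIDES ITS EQUILIBRIUM

We start from many independent teams, each playing a game whose equilibria are hard to find. We then modify the costs so that the whole game is coherent with respect to a hidden point $x_*$. The modification is visible only near $x_*$ and where the original game violates, or nearly violates, the coherence inequality. Finally, we design clocks that keep the players out of that region.

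### A. Independent Teams

The first ingredient is a form of the known hardness of Brouwer's problem [16]–[18]. We include a proof because we need smoothness and a small failure probability.

**Lemma 1.** *There is an absolute constant $L_0$ with the following property. For all integers $d,Q\ge1$ there is a random smooth $L_0$-Lipschitz map $f:\mathbb R^d\to\mathbb B$, vanishing outside $2\mathbb B$, such that any randomized procedure making adaptive queries $y_1,\dots,y_Q$ to $f$ satisfies*
$$\mathbb P\Big(\min_{j\le Q}\|y_j-f(y_j)\|<\tfrac1{64}\Big)\le24Q^2e^{-d/20000}.$$

*Proof:* See Appendix A.

Fix $0<\rho\le1/200$ and let $G(y)=y-\rho f(y/\rho)$. This map is $(L_0+1)$-Lipschitz and has norm at most $2$ on $\mathbb B$. Moreover,
$$\langle G(y),y\rangle\ge-\rho^2/4,\qquad G(y)=y\ \text{ if }\|y\|\ge2\rho. \tag{1}$$

Take $R=\lceil C_0\rho^{-6}\rceil$ teams of $m=\lceil C_0\rho^{-2}\rceil$ players, where $C_0\ge100$ is a large absolute constant, so that $N=Rm$. Player $i$ of team $r$ chooses $x^{r,i}\in\mathbb B$. Put
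$$y^r=\operatorname{avg}_ix^{r,i},\qquad y^{r,-i}=y^r-x^{r,i}/m .$$
The *reference game* has costs
$$J_0^{r,i}(x)=\langle G(y^{r,-i}),x^{r,i}\rangle. \tag{2}$$
Each cost is linear in the player's own action and depends only on the player's team. For large $C_0$,
$$\|G(y^{r,-i})-G(y^r)\|\le\rho^2/4. \tag{3}$$

### B. Coherent Completion

Let $u^1,\dots,u^R\in\mathbb R^d$ have norm $1/2$, and set $x_*^{r,i}=u^r$. Define
$$a^r(x)=\langle G(y^r),y^r-u^r\rangle,\qquad q^r(x)=\operatorname{avg}_i\|x^{r,i}-u^r\|^2 .$$
Then $|a^r|\le3$ and $0\le q^r\le9/4$. Let $a=\operatorname{avg}_ra^r$ and $q=\operatorname{avg}_rq^r$. The quantities $a^{-r}=a-a^r/R$ and $q^{-r}=q-q^r/R$ do not depend on the actions of team $r$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/64]$ and $1$ on $[1/32,\infty)$. Let $\omega$ be the convolution of $a\mapsto[\rho^2-a]_+$ with a smooth even probability density supported in $[-\rho^2,\rho^2]$. Then $\omega$ is $1$-Lipschitz, $\omega(a)\ge[\rho^2-a]_+$, and $\omega(a)=0$ for $a\ge2\rho^2$.

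With $h(a,q)=1-\chi(q)+64\,\omega(a)$, the *completed game* has costs
$$J^{r,i}(x)=\chi(q^{-r})\,J_0^{r,i}(x)+\tfrac12h(a^{-r},q^{-r})\,\|x^{r,i}-u^r\|^2. \tag{4}$$

**Lemma 2.** *If $C_0$ is large enough, the games (2) and (4) are smooth and convex and satisfy Assumption 1 with $L=M=L_*$, an absolute constant. The game (4) is $(\rho^2/5)$-strongly variationally stable with CP $x_*$. At every profile in*
$$\mathcal U=\{x\in\mathcal X:\ a(x)\ge3\rho^2,\ q(x)\ge1/16\},$$
*each player receives the same full feedback in the two games.*

*Proof:* See Appendix B.

### C. The Clock of a Team

All members of a team tick together. Let their default action be a fixed vector $y_0$ of norm $1/2$. Let $y_1,y_2,\dots$ be the team's successive average actions and $u$ its hidden vector. The clock will linger slightly on moves with $\langle G(y_k),u\rangle<0$. The team cannot notice this, because the order of its own moves is unchanged.

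Let $0<\beta\le1/3$, $\Delta\ge1$ and $b=\beta/8$. For a local time $s\in[k-1,k)$ put
$$g(s)=G(y_k),\qquad \sigma(s)=-\operatorname{sign}\langle g(s),u\rangle,\qquad W(s)=b(s+\Delta).$$
Given $\theta\in[0,1]$, define $e(s)$ and the real time $\tau(s)$ by
$$We'=b\sigma-e,\quad e(0)=0,\qquad \tau(s)=s+\big(\theta+e(s)\big)W(s). \tag{5}$$
The parameter $\theta$ spreads the teams over different local times. The term $b\sigma$ creates the bias, and the term $-e$ keeps the accumulated shift small relative to that spread.

Since $|\sigma|\le1$, we have $|e|\le b$. Hence
$$|\tau'-1|=|b(\theta+e)+b\sigma-e|\le4b=\beta/2. \tag{6}$$
The team's $k$-th tick is $\tau(k-1)$ rounded up to a multiple of $\beta/2$. The value $\tau(k)$ uses only $y_1,\dots,y_k$, and $\tau(0)\le b\Delta$. For fixed $u$ and $\theta$, this is therefore a $(\beta,\Delta)$-schedule.

Fix a smooth probability density $\psi$ on $\mathbb R$ that is supported in $[0,1]$, symmetric about $1/2$, and at least $1$ on $[1/4,3/4]$. Write
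$$S(s)=\int_0^sg,\qquad I_t=\{s\ge0:\ -1\le(t-s)/W(s)\le2\}.$$

**Lemma 3.** *Fix $t\ge0$ and a sequence $(y_k)$ in $\mathbb B$ with $\|G(y_k)\|\ge\rho/64$ for $k\le t+1$. Let $u$ be uniform on the sphere of radius $1/2$, and let $\theta$ be independent of $u$ with density $\psi$. Put $Y=y_k$ if $\tau(k-1)\le t<\tau(k)$, and $Y=y_0$ if $t<\tau(0)$. Then $\int_{I_t}ds/W(s)\le4$ and*
$$\mathbb E\langle G(Y),Y-u\rangle\ \ge\ \frac{c_1\beta\rho}{\sqrt d}-\frac{\rho^2}4-C_1b\int_{I_t}\frac{\|S(s)\|}{W(s)^2}\,ds, \tag{7}$$
*where $c_1,C_1>0$ are absolute constants.*

*Proof:* See Appendix C.

The bound (7) holds at each single time, so it can be combined with concentration over the teams. The no-regret property controls its last term. Its first term dominates when $d$ is a small multiple of $\beta^2/\rho^2$, which explains the exponent below.

## IV. THE LOWER BOUND AND AN ALGORITHM NEAR THE THRESHOLD

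Let $\mathcal L(N,d)$ be the class of $N$-player games with action sets $\mathbb B\subset\mathbb R^d$ whose costs are linear in the player's own action and satisfy Assumption 1 with $L=M=L_*$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le1/2$ and $C\varepsilon\sqrt{\log(1/\varepsilon)}\le\beta\le1/3$. Then there are $N\le C\varepsilon^{-8}$ and $d\le\beta^2/\varepsilon^2$ such that, for every rule with full feedback that is $(A,\gamma)$-no-regret on $\mathcal L(N,d)$, there exist a game on $\mathbb B^N$, default actions, and a $(\beta,\Delta)$-schedule with*
$$\Delta=\big(A/(\gamma\varepsilon^3)\big)^{1/\gamma}$$
*for which the following hold.*

*(i) The game is smooth and convex and satisfies Assumption 1 with $L=M=L_*$. It is $\varepsilon^2$-strongly variationally stable, hence merely coherent with a unique NE $x_*$.*

*(ii) With probability at least $9/10$, simultaneously for all $0\le t\le\exp(c\beta^2/\varepsilon^2)$,*
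$$\operatorname{NG}(X(t))\ge\varepsilon N\qquad\text{and}\qquad\|X(t)-x_*\|\ge D/8 .$$

*Proof:* See Appendix D.

For fixed $\gamma$ and $A$ polynomial in $N$ and $d$, all players have started by time $\mathrm{poly}(1/\varepsilon)$. Gradient and bandit feedback, exact or with independent noise, can be simulated from full feedback, so the theorem covers them. Since $D^2=4N$, synchronous extra-gradient play reaches $\operatorname{NG}<\varepsilon N$ in the same game within $O(\varepsilon^{-2})$ steps [6].

For a deterministic rule, the schedule is a list of times fixed in advance. The proof also applies to the discrete model of [12], [13] with staggered starts. Take $\beta=1/3$, round $\tau(k-1)$ up to a multiple of $2/3$ instead, and call these multiples rounds. By (6), every player that has started then moves at least once in any two consecutive rounds. The lower bound becomes $\exp(\Omega(\varepsilon^{-2}))$ rounds.

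We now turn to drift below the threshold. Algorithm 1 combines the one-point estimate of Flaxman et al. [19] with a slowly moving anchor, as in the second-order dynamics of Gao and Pavel [20]. It uses neither $\beta$ nor $\Delta$. What we add is its analysis under drifting clocks.

---

**Algorithm 1** Anchored one-point learning (player $i$)

**Initialize:** $x^i_1=z^i_1=p^i$ and $\lambda=1/(4L)$.

**At the player's $k$-th tick,** with $\delta_k=k^{-1/6}$, $\alpha_k=k^{-1/2}$ and $\eta_k=k^{-2/3}$:

1. Draw $\xi^i_k$ independently and uniformly from the unit sphere.
2. Play $X^i_k=(1-\delta_k)x^i_k+\delta_k(p^i+r_0\xi^i_k)$ and observe the cost $\hat J^i_k$.
3. Set $\hat g^i_k=n^i\hat J^i_k\,\xi^i_k/(r_0\delta_k)$.
4. Set $x^i_{k+1}=\Pi_{\mathcal X^i}\big(x^i_k-\alpha_k(\lambda\hat g^i_k+x^i_k-z^i_k)\big)$.
5. Set $z^i_{k+1}=z^i_k+\eta_k(x^i_k-z^i_k)$.

---

**Theorem 2.** *Suppose that Assumption 1 holds. There is a quantity $P$, polynomial in $n,D,M,L,1/L$ and $1/r_0$, with the following properties.*

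*(i) Algorithm 1 is $(P,1/6)$-no-regret on convex games.*

*(ii) If the game is merely coherent, then for every $(\beta,\Delta)$-schedule with $\beta\le1/3$ and every $T\ge2\Delta+8$,*
$$\frac1T\int_T^{2T}\mathbb E\operatorname{Gap}(X(t))\,dt\le9\beta LD^2+PT^{-1/24}.$$

*(iii) If, in addition, the game is $\mu$-strongly variationally stable and $\beta^2\le\mu/(9L)$, then*
$$\frac1T\int_T^{2T}\mathbb E\|X(t)-x_*\|^2\,dt\le P(1+1/\mu)\,T^{-1/12}.$$

*Proof:* See Appendix E.

We have not optimized these exponents. To compare the theorems, consider convex, merely coherent games on unit balls with $L=M=L_*$, and rules with fixed $\gamma$ and polynomial $A$. A Nash gap of $\varepsilon$ per player is reachable in time $\mathrm{poly}(n,\Delta,1/\varepsilon)$ when $\beta$ is at most a small multiple of $\varepsilon$. No such rule achieves this when $\beta/(\varepsilon\sqrt{\log(1/\varepsilon)})\to\infty$. In the same way, the threshold for approaching the NE of a strongly variationally stable game is $\sqrt{\mu/L}$, up to a factor $O(\sqrt{\log(L/\mu)})$.

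## V. CONCLUSION

In merely coherent games with adversarial clocks and staggered starts, polynomial-time no-regret learning requires the clock speeds to agree roughly as closely as the desired accuracy. Better gradient estimates, optimism and shared randomness do not remove this requirement.

Our lower bound uses the no-regret hypothesis, the staggered starts and, for randomized rules, a schedule that reacts to play. We do not know whether any of these can be dropped. In particular, it does not rule out a fast protocol whose players accept linear regret by holding an action for a constant fraction of the elapsed time. We also do not know whether a no-regret rule can match the exponent $\beta^2/\varepsilon^2$.

## APPENDIX

### A. Proof of Lemma 1

The map pushes points along a hidden path, as in [16], [18], [21]. The argument that random vectors are revealed only a few at a time is standard; see, e.g., [22].

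*Construction.* Let $v_0=0$ and let $v_1,\dots,v_{4Q}$ be independent uniform unit vectors. Let $E_j$ be the segment $[v_{j-1},v_j]$. For $l\le4Q$, let $\pi_l:\mathbb R\to\mathbb B$ interpolate $\pi_l(j)=v_j$ linearly on $[0,l]$ and be constant on each side of that interval. Put
$$\nu(y)=\min_{j\le l}\operatorname{dist}(y,E_j),\quad w_j(y)=\big[\tfrac14-\operatorname{dist}(y,E_j)\big]_+,\quad \iota(y)=\frac{\sum_{j\le l}jw_j(y)}{\sum_{j\le l}w_j(y)}.$$
Define $f_l(y)=0$ if $\nu\ge1/4$, and otherwise
$$f_l(y)=\operatorname{clip}(2-16\nu)\;\pi_l\big(\iota+3-6\operatorname{clip}(32\nu-1)\big).$$

Let $\mathcal E$ be the event that $|\langle v_i,v_j\rangle|\le0.01$ for all $i\ne j$. We work on $\mathcal E$ until the last step. Suppose that $j\ge2$, $p\in E_j$ and $p'\in\operatorname{conv}\{v_i:i\ne j-1,j\}$. Then $\|p\|^2\ge0.495$ and $\langle p,p'\rangle\le0.01$, so
$$\|p-p'\|>2/3. \tag{8}$$
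In particular, nonadjacent segments are more than $2/3$ apart.

*Regularity.* On any ball of radius $1/12$, at most two of the weights $w_j$ are not identically zero, and their indices are consecutive. Where $\nu<1/6$, we thus have locally $\iota=j+w_{j+1}/(w_j+w_{j+1})$ with denominator above $1/12$. Also $f_{4Q}=0$ where $\nu\ge1/8$. Hence $f_{4Q}$ is locally, and therefore globally, Lipschitz with an absolute constant $L_0\ge1$.

Let $\tilde f_l$ be the convolution of $f_l$ with a fixed smooth probability density supported in the ball of radius $1/(64L_0)$. Set $f=\tilde f_{4Q}$ on $\mathcal E$ and $f=0$ otherwise. Then $f$ has the stated regularity and support, and $\|f-f_{4Q}\|\le1/64$ on $\mathcal E$.

*Displacement.* Suppose that $w_j(y)=0$ for all $j>4Q-3$. We claim that $\|y-f_{4Q}(y)\|\ge1/32$. Let $E_j$ be a segment nearest to $y$, so that $|\iota-j|\le1$ whenever $\nu<1/4$.

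- If $\nu\le1/32$, then $f_{4Q}(y)=\pi_{4Q}(\iota+3)$ with $j+2\le\iota+3\le4Q$. This point lies on a segment not adjacent to $E_j$, and (8) gives the claim.
- If $1/32\le\nu\le1/16$ or $\nu\ge1/8$, then $f_{4Q}(y)$ lies on the path. Its distance from $y$ is at least $\nu$.
- If $1/16<\nu<1/8$, then $f_{4Q}(y)$ lies between $0$ and $\pi_{4Q}(\iota-3)$. For $j\le2$ it equals $0$, which is on the path. For $j\ge3$ it belongs to $\operatorname{conv}\{v_0,\dots,v_{j-2}\}$, and (8) applies.

*Locality.* Let $0\le l\le4Q-4$ and suppose that
$$|\langle y,v_i\rangle|\le0.01\|y\|\quad\text{for all }i>l. \tag{9}$$
For $j\ge l+2$ and $p\in E_j$, we get $\|y-p\|^2\ge\|y\|^2-0.02\|y\|+0.495>1/4$. Thus $w_j$ vanishes within distance $1/4$ of $y$ for all $j\ge l+2$. On that neighborhood $\iota\le l+1$ wherever it is defined, so $f_{4Q}=f_{l+4}$ there. Together with the displacement bound, this gives
$$f(y)=\tilde f_{l+4}(y),\qquad\|y-f(y)\|\ge1/64. \tag{10}$$

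*Queries.* Without conditioning on $\mathcal E$, run the procedure with its $j$-th query answered by $\tilde f_{4j}$. In this run, $y_j$ is independent of every $v_i$ with $i>4(j-1)$. A uniform unit vector $v$ satisfies
$$\mathbb P\big(\langle v,y\rangle>\kappa\|y\|\big)\le e^{-d\kappa^2/2} \tag{11}$$
for each fixed $y$ and $\kappa>0$. Take a union bound over at most $8Q^2$ pairs of vectors and $4Q^2$ pairs of a query and a vector. Except with probability $24Q^2e^{-d/20000}$, the event $\mathcal E$ holds and every $y_j$ satisfies (9) with $l=4(j-1)$. By (10) and induction, this run then equals the true run, and every query has displacement at least $1/64$. ∎

### B. Proof of Lemma 2

Smoothness is clear. The coefficients in (4) do not depend on $x^{r,i}$, and $h\ge0$. The game is therefore convex, and
$$F^{r,i}(x)=\chi(q^{-r})G(y^{r,-i})+h(a^{-r},q^{-r})(x^{r,i}-u^r).$$
In this proof, $O(\cdot)$ hides absolute constants that do not depend on $C_0$.

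For two profiles $x,\tilde x$, let $\ell_r^2=\operatorname{avg}_i\|x^{r,i}-\tilde x^{r,i}\|^2$ and $\ell^2=\operatorname{avg}_r\ell_r^2=\|x-\tilde x\|^2/N$. Between these profiles, $y^r,y^{r,-i},a^r,q^r$ change by $O(\ell_r)$, and $a^{-r},q^{-r}$ change by $O(\ell)$. All factors in (4) are bounded and Lipschitz with absolute constants. Hence $J^{r,i}$ and $F^{r,i}$ change by
$$O\big(\ell+\ell_r+\|x^{r,i}-\tilde x^{r,i}\|\big).$$
This bounds $\nabla_xJ^{r,i}$. Summing squares over the players bounds the Lipschitz constant of $F$. The same argument applies to (2).

Next, $F(x_*)=0$, $\|x-x_*\|^2=Nq$, and
$$\frac1N\langle F(x),x-x_*\rangle=\operatorname{avg}_r\Big[\chi(q^{-r})\big(a^r+O(1/m)\big)+h(a^{-r},q^{-r})\,q^r\Big]. \tag{12}$$
If $q\le1/64$, then $\chi(q^{-r})=0$ and $h(a^{-r},q^{-r})\ge1$ for all $r$. In this case (12) is at least $q$.

If $q>1/64$, then (12) equals $\chi(q)a+h(a,q)q+O(1/m+1/R)$, and
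$$\chi(q)a+h(a,q)q\ \ge\ \chi(q)\big(a+\omega(a)\big)+\frac{1-\chi(q)}{64}\ \ge\ \rho^2 .$$
For large $C_0$, (12) is therefore at least $\rho^2/2\ge\rho^2q/5$. This proves strong variational stability.

Finally, on $\mathcal U$ we have $a^{-r}\ge3\rho^2-3/R\ge2\rho^2$ and $q^{-r}\ge1/32$. Thus $\chi(q^{-r})=1$ and $h(a^{-r},q^{-r})=0$. A deviation within team $r$ changes neither value, so $J^{r,i}$ and $J_0^{r,i}$ agree as functions of $x^{r,i}$. ∎

### C. Proof of Lemma 3

Let $\phi(s)=(t-s)/W(s)$. This function decreases to $-1/b$, and
$$-\phi'=(1+b\phi)/W. \tag{13}$$
Since $b\le1/24$, a change of variables gives $\int_{I_t}ds/W\le3/(1-b)\le4$.

*The law of the local time.* Fix $u$. The function $e$ does not depend on $\theta$, and $\tau$ is increasing by (6). The team has reached local time $s$ by real time $t$ exactly when $\theta\le\phi(s)-e(s)$. Differentiating the probability of this event and using (5) and (13), we find that the local time has the sub-probability density
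$$p(s)=\frac{\psi(\phi-e)\,(1+b\phi-e+b\sigma)}{W},\qquad s\ge0 .$$
The remaining mass belongs to the event $\{\theta>\phi(0)\}$, on which $Y=y_0$. That event is independent of $u$, and $\mathbb Eu=0$. Writing $\ell(s)=-\langle g(s),u\rangle$ and using (1), we obtain
$$\mathbb E\langle G(Y),Y-u\rangle\ge\tfrac14\mathbb P\big(\theta>\phi(0)\big)-\tfrac14\rho^2+\mathbb E\int_0^\infty\ell\,p\,ds. \tag{14}$$

Split the density as
$$p=\frac{\psi(\phi)(1+b\phi)}W+\frac{\Lambda(\phi,e)}W+\frac{b\sigma\,\psi(\phi-e)}W,$$
where $\Lambda(\phi,e)=\psi(\phi-e)(1+b\phi-e)-\psi(\phi)(1+b\phi)$. All three terms vanish outside the bounded interval $I_t$.

*First term.* It does not depend on $u$, so it contributes zero to (14).

*Second term.* We have $\Lambda(\cdot,0)=0$. The derivatives of $\Lambda$ up to order two are bounded by absolute constants for $\phi\in[-1,2]$ and $|e|\le b$. Hence $\Lambda$ and $\partial_\phi\Lambda$ are $O(b)$, while $\partial_e\Lambda=O(1)$.

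On $I_t$ we also have $|\phi'|\le2/W$, $|e'|\le2b/W$ and $W'=b$. Therefore
$$\Big|\frac d{ds}\frac{\Lambda(\phi,e)}W\Big|\le\frac{C_1b}{W^2}\,\mathbf 1_{I_t}\quad\text{a.e.}$$
The function $\ell$ is the derivative of $-\langle S,u\rangle$, and $S(0)=0$. Integration by parts thus gives, for every $u$,
$$\int_0^\infty\ell\,\frac{\Lambda(\phi,e)}W\,ds\ge-C_1b\int_{I_t}\frac{\|S\|}{W^2}\,ds .$$

*Third term.* Since $\ell\sigma=|\ell|$, it contributes $b\,\mathbb E\int|\ell|\psi(\phi-e)W^{-1}ds\ge0$.

Suppose first that $\phi(0)\ge1/2$, and consider the interval on which $1/3\le\phi\le1/2$. There $\psi(\phi-e)\ge1$ for every $u$. Also $s<t$ there, so $\|g(s)\|\ge\rho/64$. A coordinate of a uniform unit vector has mean absolute value at least $1/(2\sqrt d)$, so $\mathbb E|\ell(s)|\ge\rho/(256\sqrt d)$. By (13), the integral of $1/W$ over this interval is at least $1/7$. The contribution is therefore at least $c_1\beta\rho/\sqrt d$ with $c_1=1/15000$.

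If instead $\phi(0)<1/2$, the first term on the right of (14) is at least $1/8\ge c_1\beta\rho/\sqrt d$. In both cases (7) follows. ∎

### D. Proof of Theorem 1

Let $\rho=100\varepsilon$. Choose $c_2\in(0,1]$ so small that $c_1/\sqrt{c_2}\ge5+5C_1$. Set
$$d=\lfloor c_2\beta^2/\rho^2\rfloor,\quad T=e^{d/10^5},\quad K=\lceil2T\rceil+1,\quad Q=R(m+1)K .$$
If the constant $C$ in the theorem is large, then $\rho\le1/200$, $\rho\le b$, and $d$ is at least any prescribed multiple of $\log(1/\varepsilon)$. Also $N=Rm\le C\varepsilon^{-8}$ and $T\ge\exp(c\beta^2/\varepsilon^2)$ for an absolute $c>0$.

Draw $f$ as in Lemma 1. Draw $(u^r,\theta^r)$ as in Lemma 3, independently for each team and independently of $f$ and the rule's seed. By Lemma 2, the completed game satisfies (i) for every outcome.

*Step 1: a synchronous reference run.* Run the rule synchronously and forever in the reference game (2). Let $y^r_k$ be the team averages and $S^r$ the corresponding integrals from Section III-C. This run depends only on $f$ and the seed.

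Its first $K$ rounds can be simulated with $Q$ queries to $f$, at the points $y_k^{r,-i}/\rho$ and $y^r_k/\rho$. The failure probability in Lemma 1 is $O(\rho^{-16}e^{-3d/10^5})$, which is at most $0.01$ for large $C$. Outside this failure event,
$$\|G(y^r_k)\|\ge\rho/64\qquad\text{for all }r\text{ and }0\le k\le K. \tag{15}$$
For $k=0$ this holds because $G(y_0)=y_0$.

*Step 2: regret controls the cumulative gradients.* The reference costs are linear on the unit ball, so
$$\frac{\operatorname{Reg}_k}N=\operatorname{avg}_{r,i}\Big[\sum_{j\le k}\langle G(y_j^{r,-i}),X_j^{r,i}\rangle+\Big\|\sum_{j\le k}G(y_j^{r,-i})\Big\|\Big]\ge\operatorname{avg}_r\|S^r(k)\|-k\rho^2,$$
by (1) and (3). Let $Z(s)$ interpolate $[\operatorname{Reg}_k]_+/N$ linearly, with $Z(0)=0$. Convexity of the norm gives
$$\operatorname{avg}_r\|S^r(s)\|\le Z(s)+\rho^2s. \tag{16}$$

For every $f$, the reference game belongs to $\mathcal L(N,d)$. Hence $\mathbb EZ(s)\le As^{1-\gamma}$ for $s>0$, by concavity. The variable $\Xi=b\int_0^\infty ZW^{-2}ds$ therefore satisfies
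$$\mathbb E\,\Xi\le\frac Ab\int_0^\infty(s+\Delta)^{-1-\gamma}ds=\frac{A}{b\gamma\Delta^\gamma}=\frac{\varepsilon^3}b\le\varepsilon^2 .$$
By Markov's inequality, $\Xi\le\rho^2$ except with probability $10^{-4}$.

*Step 3: the retimed run stays in $\mathcal U$.* Condition on $f$ and the seed, and suppose that (15) and $\Xi\le\rho^2$ hold. Let $\tilde X(t)$ be the profile obtained when each team plays its reference sequence at the ticks of Section III-C.

This profile changes only at multiples of $\beta/2$. At such a time $t$, a rounded tick has occurred exactly when its unrounded time is at most $t$. So Lemma 3 describes the law of each team's average action at every such $t\le T$. Average (7) over the teams, and use (16) and $bs\le W(s)$. This yields
$$\mathbb E\,a(\tilde X(t))\ge\frac{c_1\beta\rho}{\sqrt d}-\frac{\rho^2}4-C_1(\Xi+4\rho^2)\ge4\rho^2 .$$

Under our conditioning, the variables $a^r(\tilde X(t))$ are independent and lie in $[-3,3]$. By Hoeffding's inequality and a union bound, the probability that $a(\tilde X(t))<3\rho^2$ for some $t\le T$ is at most
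$$(2T/\beta+1)\,e^{-R\rho^4/18}\le(3/\rho)\,e^{-4/\rho^2}\le0.01 .$$

If $\langle y,u^r\rangle\le\|y\|/4$, then $\|y-u^r\|^2\ge\|y\|^2-\|y\|/2+1/4\ge3/16$. The reference run is independent of the $u^r$. By (11), the inequality $\|y_k^r-u^r\|^2\ge3/16$ therefore holds for all $r$ and $0\le k\le K$, except with probability $R(K+1)e^{-d/8}\le0.01$.

By (6), no team makes more than $K$ moves by time $T$. Also $q^r\ge\|y^r-u^r\|^2$ by Jensen's inequality. Thus, with overall probability above $0.9$, (15) holds and $\tilde X(t)\in\mathcal U$ for all $t\le T$.

*Step 4: the retimed run is the actual play.* Run the rule with the same seed in the completed game (4), with each team's clock computed from its actual moves. On the event of Step 3, we claim that $X(t)=\tilde X(t)$ for all $t\le T$.

We argue by induction over the multiples of $\beta/2$. Suppose that the actions and feedback agree with the retimed reference run before time $t$. Then the same teams tick at $t$ and choose the same actions, so $X(t)=\tilde X(t)\in\mathcal U$. By Lemma 2, they receive the feedback of the reference game. That feedback depends only on their own team, so it equals their feedback in the reference run. This proves the claim.

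For $t\le T$, Lemma 2 together with (1), (3) and (15) now gives
$$\frac{\operatorname{NG}(X(t))}N=\operatorname{avg}_{r,i}\big[\langle G(y^{r,-i}),X^{r,i}\rangle+\|G(y^{r,-i})\|\big]\ge\frac\rho{64}-\rho^2\ge\varepsilon .$$
Moreover, $\|X(t)-x_*\|^2=Nq\ge N/16=(D/8)^2$.

The probability above is taken over the seed and over $(f,(u^r,\theta^r)_r)$. By Fubini's theorem, some fixed value of the latter gives probability at least $0.9$ over the seed alone. That value specifies the game and the schedule. ∎

### E. Proof of Theorem 2

Here $O(\cdot)$ hides factors polynomial in $n,D,M,L,1/L$ and $1/r_0$. We omit the player index when it is clear.

Condition on all draws made before $t^i_k$ and on the other players' draws at that time. The schedule does not anticipate play, so $\xi^i_k$ is still uniform. By the divergence theorem, as in [19], the conditional mean of $\hat g_k$ is the average of $F^i(\cdot\,;X^{-i}(t^i_k))$ over the ball with center $(1-\delta_k)x_k+\delta_kp^i$ and radius $r_0\delta_k$. Hence
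$$\hat g_k=F^i(X(t_k^i))+V_k+O(k^{-1/6}),\qquad\|\hat g_k\|+\|V_k\|=O(k^{1/6}), \tag{17}$$
where $V_k$ has conditional mean zero.

Let $\hat h_k=\lambda\hat g_k+x_k-z_k$. For every $y\in\mathcal X^i$, the two updates give
$$\langle\hat h_k,x_k-y\rangle\le\frac{\|x_k-y\|^2-\|x_{k+1}-y\|^2}{2\alpha_k}+O(k^{-1/6}), \tag{18}$$
$$\langle z_k-x_k,z_k-y\rangle\le\frac{\|z_k-y\|^2-\|z_{k+1}-y\|^2}{2\eta_k}+O(k^{-2/3}). \tag{19}$$
Summed over consecutive indices ending at $k$, the fractions total at most $D^2/(2\alpha_k)$ and $D^2/(2\eta_k)$, respectively.

*Regret.* We have
$$\lambda\langle\hat g_j,x_j-y\rangle=\langle\hat h_j,x_j-y\rangle+\langle z_j-x_j,z_j-y\rangle-\|z_j-x_j\|^2 .$$
So (18) and (19) give $\max_y\sum_{j\le k}\langle\hat g_j,x_j-y\rangle\le O(k^{5/6})$ on every sample path. Orthogonality of martingale differences gives
$$\mathbb E\max_y\Big|\sum_{j\le k}\langle V_j,x_j-y\rangle\Big|\le\mathbb E\Big|\sum_{j\le k}\langle V_j,x_j-p^i\rangle\Big|+D\,\mathbb E\Big\|\sum_{j\le k}V_j\Big\|=O(k^{2/3}).$$
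Part (i) follows from (17), convexity, and $\|X^i_j-x_j\|=O(j^{-1/6})$.

*Tracking.* For $t\in[t^i_k,t^i_{k+1})$, set
$$x^i(t)=x^i_k,\qquad z^i(t)=z^i_k,\qquad w^i(t)=1/(t^i_{k+1}-t^i_k).$$
Then $3/4\le w^i\le3/2$ and $|w^i-1|\le3\beta/2$.

During $[T-2,2T+2]$, every player has started and has a tick count between $T/3$ and $4T$. Thus $\|X(t)-x(t)\|=O(T^{-1/6})$. Over any subinterval of length $2$, the profile $x(t)$ moves by $O(T^{-1/3})$ and $z(t)$ moves by $O(T^{-2/3})$.

For $z\in\mathcal X$, let $\hat x(z)$ be the fixed point of the $\frac14$-contraction $x\mapsto\Pi_{\mathcal X}(z-\lambda F(x))$. The map $\hat x$ is $\frac43$-Lipschitz. With $H(x,z)=\lambda F(x)+x-z$, the projection inequality reads
$$\langle H^i(\hat x,z),y^i-\hat x^i\rangle\ge0\qquad\text{for all }i\text{ and }y^i\in\mathcal X^i. \tag{20}$$
Write $\hat x(t)=\hat x(z(t))$, and let $\mathcal M[\cdot]=T^{-1}\mathbb E\int_T^{2T}(\cdot)\,dt$.

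Apply (18) with $y=\hat x^i(t^i_k)$ and sum over the ticks of player $i$ in $[T,2T]$. The comparator moves by $O(T^{-2/3})$ per tick, which adds $O(T^{-2/3}/\alpha_k)=O(T^{-1/6})$ per term. The sum is therefore at most $O(T^{5/6})$.

The comparator and the event $\{t^i_k\in[T,2T]\}$ are determined before $\xi^i_k$ is drawn. Hence (17) gives
$$\mathbb E\sum_{k:\,t^i_k\in[T,2T]}\langle H^i(x,z),x^i-\hat x^i\rangle(t^i_k)\le O(T^{5/6}).$$
The summand varies by $O(T^{-1/3})$ between consecutive ticks, and $w^i$ integrates to $1$ between them. Passing to an integral and summing over the players, we obtain
$$\mathcal M\Big[\sum_iw^i\langle H^i(x,z),x^i-\hat x^i\rangle\Big]\le O(T^{-1/6}).$$
By (20), the integrand is at least
$$\sum_iw^i\langle H^i(x,z)-H^i(\hat x,z),x^i-\hat x^i\rangle\ge\big(\tfrac34-\tfrac32\lambda L\big)\|x-\hat x\|^2=\tfrac38\|x-\hat x\|^2 .$$
Consequently,
$$\mathcal M\big[\|x-\hat x\|^2\big]=O(T^{-1/6}). \tag{21}$$

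*The anchor.* Let $x_*$ be a CP and put $\zeta=z-\hat x$. Sum (19) with $y=x_*^i$ over the same ticks, pass to an integral, and replace $x$ by $\hat x$ using (21). This gives
$$\mathcal M\Big[\sum_iw^i\langle\zeta^i,z^i-x_*^i\rangle\Big]\le O(T^{-1/12}). \tag{22}$$
Take $\mu=0$ in case (ii). By (20),
$$\langle\zeta,\hat x-x_*\rangle\ge\lambda\langle F(\hat x),\hat x-x_*\rangle\ge\lambda\mu\|\hat x-x_*\|^2 .$$
The integrand in (22) is therefore at least
$$\tfrac34\|\zeta\|^2+\lambda\mu\|\hat x-x_*\|^2-\tfrac32\beta\|\zeta\|\,\|\hat x-x_*\|\ \ge\ \tfrac14\|\zeta\|^2+\big(\lambda\mu-\tfrac98\beta^2\big)\|\hat x-x_*\|^2 .$$

In case (ii), it follows that $\mathcal M[\|\zeta\|^2]\le\frac92\beta^2D^2+O(T^{-1/12})$. By (20), $\operatorname{Gap}(\hat x)\le4LD\|\zeta\|$. Since $\operatorname{Gap}$ is $O(1)$-Lipschitz and $4\sqrt{9/2}<9$, Jensen's inequality and (21) prove (ii).

In case (iii), $\lambda\mu-\frac98\beta^2\ge\mu/(8L)$. Both $\mathcal M[\|\zeta\|^2]$ and $\mu\,\mathcal M[\|\hat x-x_*\|^2]$ are then $O(T^{-1/12})$, and (21) proves (iii). ∎

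### F. The Algorithm of [1] Satisfies Definition 3

We use the notation of [1] and count each query as one tick. Take the Euclidean distance-generating function, a step size with $(\tau L)^2\le1/12$, sample sizes $T_k=\lceil k^p\rceil$, and radii $\delta_k\propto k^{-p'}$, where $p,p'>1$ are fixed. Constants below are polynomial in the game parameters and $1/\tau$.

Write $G_k=F(X_{k+1/2})+e_k$. The estimates $G_k$ are bounded because $\|\nabla_xJ^i\|\le M$. By [1, Lemmas 1 and 2], $e_k$ has conditional mean $O(\delta_k)$ and conditional variance $O(1/T_k)$.

Put $E_k=\tau^2\|G_k-G_{k-1}\|^2$. The one-step inequality of optimistic mirror descent [3] states that, for all $y\in\mathcal X$,
$$2\tau\langle G_k,X_{k+1/2}-y\rangle\le\|X_k-y\|^2-\|X_{k+1}-y\|^2+E_k-\|X_{k+1/2}-X_k\|^2 .$$
For $k\ge2$, nonexpansiveness gives $\|X_k-X_{k-1/2}\|^2\le E_{k-1}$. The step size condition then yields
$$3E_k\le\|X_{k+1/2}-X_k\|^2+E_{k-1}+6\tau^2\|e_k-e_{k-1}\|^2 .$$
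Hence the bounded, nonnegative potential $\Phi_k=\|X_k-y\|^2+E_{k-1}$ satisfies
$$2\tau\langle G_k,X_{k+1/2}-y\rangle\le\Phi_k-\Phi_{k+1}+6\tau^2\|e_k-e_{k-1}\|^2 .$$

Multiply by the nondecreasing weights $T_k+1$ and sum over $K$ batches. Uniformly in $y$, the potential, the bias, the perturbations and one incomplete batch contribute $O(K^p)$ to the regret. In expectation, the variance terms contribute $O(K)$ and the martingale terms contribute $O(K^{(p+1)/2})$.

These batches occupy $\Theta(K^{p+1})$ ticks. Definition 3 therefore holds on convex games with $\gamma=1/(p+1)$. ∎
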